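# Evolutionary network games: Oscillating and intractable stationary states from best response with rare mistakes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the best-shot game on a network when players revise asynchronously by best response and err with a common probability $\epsilon$. Mean field theory gives one attracting density of cooperators for every $\epsilon<1/2$. We ask how far this picture extends to arbitrary networks. For $1/3<\epsilon\le1/2$, every network forgets its initial condition at a rate bounded below independently of the network. For small $\epsilon$, we construct undirected, unweighted networks of bounded degree whose *stationary* process executes a prescribed Boolean program. The same network works for all positive $\epsilon$ below a very small absolute constant. On some of these networks the density of cooperators keeps oscillating, on the time scale $1/\epsilon$ and with an amplitude that does not vanish with size. Moreover, approximating the mean stationary density within a small additive constant is PSPACE-hard. This holds for each such $\epsilon$ and in the limit $\epsilon\to0$, where the stationary law is carried by Nash equilibria.

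*Abbreviations:* BR (best response), MF (mean field)

## I. INTRODUCTION

Some public goods need only one provider in each neighborhood. The best-shot game [1,2] models this situation. Its pure Nash equilibria are the maximal independent sets of the network, and there are usually very many. One way to choose among them is to let players adapt, with occasional mistakes, and see where they spend their time. Cimini [3] analyzed this process by MF methods. On an Erdős–Rényi network of mean degree $\bar k$, the resulting equation for the density of cooperators is

$$\dot\rho=\epsilon-\rho+(1-2\epsilon)e^{-\bar k\rho}.\tag{1}$$

It has a single attractor for every $\epsilon<1/2$, as does its version for uncorrelated heterogeneous networks. Simulations at $\epsilon=0$ support this picture, even with degree correlations [4]. Ref. [3] suggests that the network may matter little for equilibrium refinement, and leaves open the effect of clustering and other structure. We show that when mistakes are rare, no efficiently computable theory covers all bounded-degree networks unless P = PSPACE.

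The closest work on selection in this game is by Boncinelli and Pin [5]. Building on the observation that selection depends on the form of the errors [6], they show that errors confined to contributors select the equilibria with most contributors. We keep the uniform errors of [3] and study the weights in the stationary law.

The closest constructions that we know come from two other areas. Symmetric automata networks become computationally universal under designed deterministic update schedules [7,8]. Noisy cellular automata with designed rules can oscillate or compute reliably from suitable initial conditions [9,10]. Here the rule, the schedule and the noise are prescribed, and the stationary law allows no choice of initial condition. Only the network is ours to design.

We borrow redundancy and restoration by expanders from von Neumann [11] and Pippenger [12]. From circuit design we borrow speed independence [13], hysteresis and hazard-free logic. The stationary law also requires us to deal with metastable circuit states, an obstacle studied by Marino [14].

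### A. Framework

#### 1. Game

There are $n$ players on a simple undirected network. Player $i$ cooperates ($x_i=1$) at a cost $c\in(0,1)$, or defects ($x_i=0$). She earns 1 if she or a neighbor cooperates. Her BR is thus to cooperate exactly when no neighbor does.

#### 2. Dynamics

We use the rule of [3] in continuous time, the limit in which a vanishing fraction of players updates in each round. Each player has two independent Poisson clocks. At rate $1-\epsilon$ she *revises*, adopting her BR. At rate $\epsilon$ she *errs*, adopting the opposite action.

For $0<\epsilon\le1/2$ the chain is irreducible, so it approaches a unique stationary law from every initial condition. Let $\rho(t)=\sum_ix_i(t)/n$, and let $\rho_s(\epsilon)$ be its stationary mean. Stationary probabilities are bounded rational functions of $\epsilon$, so they converge as $\epsilon\to0$. The limit is stationary for $\epsilon=0$, and we write $\rho_s(0^+)$ for its mean density.

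Call a cooperator *isolated* if no neighbor cooperates. We use the following fact throughout.

> **(I)** A player who cooperates after revising is isolated. An isolated cooperator remains one until she or a neighbor errs.

Without mistakes, each player therefore switches at most twice. Hence the limiting law is carried by Nash equilibria.

### B. Our contribution

For $1/3<\epsilon\le1/2$, convergence to a single mean density is uniformly fast on all networks (Proposition 1). Our main result, Proposition 8, concerns $0<\epsilon\le\epsilon_0$, where $\epsilon_0$ is an absolute constant. It turns a Boolean program into a bounded-degree network whose stationary density follows the execution of the program. This gives persistent macroscopic oscillations (Proposition 9), and PSPACE-hardness of approximating $\rho_s(\epsilon)$ and $\rho_s(0^+)$ (Proposition 10).

Section II treats frequent mistakes. Section III uses rare mistakes to make undirected links carry information in one direction. Section IV makes this reliable, and Section V analyzes the stationary state. Section VI compares the results with MF theory, and Section VII concludes.

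## II. FREQUENT MISTAKES

We trace disagreements backwards in time, as in information percolation [15].

**Proposition 1.** For $1/3<\epsilon\le1/2$ there is a constant $C_\epsilon$ such that, on every network and from every initial condition,
$$|\mathbb E\rho(t)-\rho_s(\epsilon)|\le C_\epsilon e^{-(3\epsilon-1)t}.$$

*Proof.* Equivalently, each player updates at rate 1, tossing a fair coin with probability $2\epsilon$ and playing her BR otherwise. Couple the process to a stationary copy through the same clocks and coins. Let $\phi(t)$ be the maximum, over players, of the probability that her two BRs differ at time $t$.

This event requires a neighbor whose actions differ, and no neighbor whose latest update was a coin toss giving 1. The differing neighbor has either never updated, or last updated at a time $t-s$ when her own BRs differed. For a player of degree $k\ge1$, independence of the clocks before and after $t-s$ gives the bound
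$$\min\{1,K(t)\}+(1-2\epsilon)\int_0^tK(s)\phi(t-s)\,ds,\qquad K(s)=ke^{-s}[1-\epsilon(1-e^{-s})]^{k-1}.$$
The first term is $O(e^{-t})$ uniformly in $k$. Put $\gamma=3\epsilon-1$. Chebyshev's integral inequality gives
$$(1-2\epsilon)\int_0^\infty K(s)e^{\gamma s}ds=(1-2\epsilon)\int_0^1\frac{k(1-\epsilon u)^{k-1}}{(1-u)^\gamma}du\le\frac{1-2\epsilon}{\epsilon(2-3\epsilon)}<1.$$
Taking suprema over bounded time intervals shows that $e^{\gamma t}\phi(t)$ is bounded in terms of $\epsilon$ alone. Finally, a player's actions differ with probability at most $e^{-t}+\int_0^te^{-s}\phi(t-s)\,ds$. ∎

**Remark 1.** In this range, short simulations estimate $\rho_s$ on any network.

## III. RARE MISTAKES: ONE-WAY GATES

### A. Construction

A *wiring* is a set of gates, each of which reads some other gates, its *inputs*. A gate $v$ has at most $g$ *clauses*, which are sets of its inputs. Given values $X_u\in\{0,1\}$, its *target* $T_v$ is 1 if all inputs in some clause have value 0, and is 0 otherwise. Every nonincreasing Boolean function has this form.

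The numbers of inputs and readers per gate, the bound $g$, and an integer $B$ are bounded by absolute constants fixed in Sections IV and V. We next take a sufficiently large power $M$ of 16, and finally a sufficiently small $\epsilon_0$. Constants in $O(\cdot)$ do not depend on $M$, on $\epsilon\le\epsilon_0$, or on the size of the wiring. Set
$$\Lambda=M^{1/4},\quad L=M^{20},\quad\delta=M^{-3/2},\quad\tau=M^{-5}/\epsilon,\quad\sigma=\epsilon^{-1/2}.$$
We divide time into *steps* of length $\tau$. Each gate is *slow* ($\nu_v=1$) or *fast* ($\nu_v=\Lambda$), and owns the following players.

| Players | Number | Linked to |
|---|---|---|
| clique $A_v$ | $M^2$ | each other |
| latch $\ell_v$ and output $o_v$ | one each | all of $A_v$ |
| one *guard* per clause | a clique of $M$ | all of $A_v$, and $o_u$ for each $u$ in the clause |
| *followers* | $B_v\in\{0,B\}$ | $o_v$ |
| *erasers* | $\nu_vM^4$ | all of $A_v\cup\{\ell_v,o_v\}$ |
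| *flushers* | $M^8$ | all followers and guard members linked to $o_v$ |
| *leaves* | $L$ per eraser or flusher | that eraser or flusher |

There are no other links. The first four rows are *core* players. The *vicinity* of $v$ consists of the players owned by gates within undirected distance two of $v$ in the wiring.

The value $X_v$ is the action of $\ell_v$. An eraser or flusher and her leaves form a *star*, which is *at rest* if the center defects and all leaves cooperate. The gate is *ready* if its stars are at rest and one of the following holds:

- $A_v$ contains an isolated cooperator, so that $X_v=0$;
- $\ell_v$ and $o_v$ are isolated cooperators, so that $X_v=1$.

The idea is that an eraser's mistake can empty the gate. The large clique $A_v$ then refills first, unless a guard blocks it. Guards could also block the outputs they read, and so pass information backwards. The flushers keep removing that obstruction.

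### B. Stars

An interval is *calm* for a set of players if each of them revises in every subinterval of length $\sigma$, and their mistakes are at least $4\sigma$ from each other and from the endpoints. For fixed $M$, an interval of length at most $\tau$ is calm for a vicinity with probability tending to 1 as $\epsilon\to0$. The orders of revisions following different mistakes also become independent, since they are decided in disjoint windows of length $\sigma$. We choose $\epsilon_0$ to absorb these vanishing errors in the estimates below.

A *pulse* runs from a mistake by the center of a star to her next revision. It is *proper* if some leaf does not revise during it. This fails with probability $1/(L+1)$.

> **(S)** Suppose an interval is calm for a star, its pulses are proper, and the star is at rest at some moment. From then on, the center cooperates exactly during subsequent pulses, and the star ends the interval at rest.

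Indeed, after a leaf errs, the other leaves keep the center defecting. After the center errs, a leaf that has not revised makes her defect at her next revision. In both cases rest is restored within $2\sigma$.

**Proposition 2.** For each star and time $t$ there is an event of probability $1-O(L^{-3/2})$, determined by the star's clocks in $[t-1/(\epsilon\sqrt L),t]$, on which the star is at rest at $t$. This holds whatever the earlier configuration and the behavior of other players.

*Proof.* Require calmness and proper pulses, which fail with probability $O(L^{-3/2})$. Require also a mistake by some leaf $z$ such that the next revision in the star is by a leaf, and the center revises before $z$ does. The leaves make a Poisson number of mistakes with mean $\sqrt L$. Each qualifies with probability $1/2-1/(L+1)$, so this requirement also fails with probability $O(L^{-3/2})$.

If the center defects when $z$ errs, the next leaf to revise becomes an isolated cooperator. Otherwise $z$ cooperates, the center withdraws, and $z$ is isolated. The star is at rest within $2\sigma$, and (S) applies. ∎

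### C. One step

**Proposition 3.** For each gate $v$ and step there is an event of probability $1-O(\delta)$ on which $v$ ends the step ready, whatever the earlier configuration. The event is determined by the clocks of the vicinity in the second half of the step.

Moreover, the number of cooperators owned by $v$ at the end of the step differs from
$$(\text{number of its leaves})+B_v(1-X_v)$$
by at most $g+3+D_v$. Here $D_v\ge0$ is determined by the same clocks, is bounded in terms of $M$, and has mean $O(\delta)$.

*Proof.* Let $J$ be the last $\tau/M$ of the step. We require the following.

1. The events of Proposition 2 hold for all stars of $v$ at the start of $J$.
2. $J$ is calm for the vicinity, and the pulses of $v$'s flushers in $J$ are proper.
3. No core player of the vicinity and no eraser of $v$ errs in $J$.
4. During some pulse of a flusher of $v$ in $J$, all her core neighbors revise, and then $o_v$ revises.

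Conditions 1–3 fail with probability $O(M^8L^{-3/2}+M^2/L+M^{-4}+\Lambda M^{-2})=O(\delta)$. The flushers make $M^2$ mistakes in $J$ on average, and each flusher has $O(M)$ core neighbors. A pulse thus satisfies condition 4 with probability $\Omega(1/M)$, and that condition also fails with probability $O(\delta)$.

By (S), the erasers defect throughout $J$ and all stars of $v$ end at rest. By (I), after the first $\sigma$ of $J$ every cooperator in $A_v\cup\{\ell_v,o_v\}$ is isolated and stays so. At her next revision, $\ell_v$ either sees such a cooperator in $A_v$ or becomes one herself. In the second case, the pulse in condition 4 clears the remaining neighbors of $o_v$, who also becomes an isolated cooperator. So $v$ ends ready. No flusher of $v$ cooperates during the last $3\sigma$, so the followers end with action $1-X_v$.

When $J$ is calm, $A_v$ and each guard end with at most one cooperator. We may therefore take $D_v$ to be the sum of three terms: $B$ if the above event fails; the number of players of $v$ if $J$ is not calm; and $L+1$ for each star whose event in Proposition 2 fails at the end of the step. The last term has mean $O(M^8L^{-1/2})=O(M^{-2})$. ∎

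**Proposition 4.** Suppose $v$ and its inputs start a step ready, and $v$ has value $X$ and target $T$. Outside an event of probability $O(\delta)$ determined by the vicinity's clocks in the step:

(a) $v$ keeps its value if $X=T$ or if none of its erasers errs;

(b) if $X\ne T$, then $v$ ends with value $T$ on an event $S_v$.

Given the starting configuration, $S_v$ depends only on the clocks of $v$'s own players and has probability at least $\nu_v/(4M)$.

*Proof.* In the vicinity, require calmness, proper pulses, no core mistake and at most one eraser mistake. If an eraser of $v$ has a pulse, require also that the first revision in $A_v\cup\{\ell_v,o_v\}$ after it be in $A_v$. The failure probability is
$$O(M^3/L+M^{-3}+\Lambda^2M^{-2}+\Lambda M^{-3})=O(\delta).$$

Call a guard *open* if all inputs in its clause have value 0. Let $S_v$ be the event that an eraser of $v$ errs and that, during the first such pulse and within the step:

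- for $X=1$, both $\ell_v$ and $o_v$ revise;
- for $X=0$, the initial cooperator of $A_v$ revises, and afterwards a member of an open guard revises.

An eraser errs with probability $1-e^{-\nu_v/M}$. The two orders have probabilities $1/3$ and at least $M/(2M+2)$. This gives the bound on $S_v$.

If no eraser of $v$ errs, (I) preserves its value. Otherwise let $[s,s']$ be the pulse. No eraser of an input $u$ errs, so by (I) the action of $o_u$ is $X_u$ throughout the step, and guards that are not open contain no cooperator. By calmness and (S), no flusher of an input cooperates between $s-3\sigma$ and $s+4\sigma$. Also $s'\le s+\sigma$.

*Suppose $T=0$.* No guard contains a cooperator. If $X=0$ and the cooperator of $A_v$ does not revise during the pulse, she is isolated again at $s'$. If she does revise, or if $X=1$ and $S_v$ occurs, all of $A_v\cup\{\ell_v,o_v\}$ defects at $s'$. A member of $A_v$ then revises first and becomes an isolated cooperator. In these cases the final value is 0.

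*Suppose $T=1$.* If $X=1$, an open guard has no cooperating outside neighbor during $[s-\sigma,s)$, so it contains an isolated cooperator by time $s$. If $X=0$ and $S_v$ occurs, an open guard acquires one during the pulse. In both cases that player keeps all of $A_v$ defecting until $s+4\sigma$. Thus $\ell_v$ is an isolated cooperator by $s'+\sigma$, and the final value is 1. ∎

**Remark 2.** These proofs remain valid if the mistakes of some gates' core players and erasers are suppressed. Only the lower bound on $S_v$ for those gates is lost.

## IV. CLASSES OF GATES

### A. Levels

A *class* is a set of $N'$ gates with the same speed $\nu$. It reads boundedly many other classes, of size $N'$ or $N'/2$. Its *level* $y$ is the fraction of its gates with value 1. Fix $\theta=10^{-8}$.

**Proposition 5.** For $\beta\in\{0,1\}$, let $\eta$ and $\eta'$ be the values of $|y-\beta|$ before and after a step. Let $\zeta$ be the fraction of gates whose target at the start of the step differs from $\beta$. Whatever the configuration one step earlier, the following holds for both $\beta$ with probability $1-O(e^{-b_1N'})$, where $b_1=\Theta(M^{-3})$:
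$$|\eta'-\eta|\le\frac{2\nu}M,\qquad\text{and}\qquad\eta'-\theta\le\Big(1-\frac\nu{4M}\Big)(\eta-\theta)\quad\text{if }\zeta\le\theta/10.\tag{2}$$

*Proof.* Color the gates with $O(1)$ colors so that gates of one color have disjoint vicinities. Apply Hoeffding's inequality to each color, with total tolerance $\delta N'$. With the stated probability, Proposition 3 leaves only $O(\delta N')$ gates that start unready or have an unready input. Likewise, only $O(\delta N')$ gates meet the exceptional event of Proposition 4.

Conditionally on the starting configuration, apply the same inequality to the events $S_v$, and to the events that an eraser of $v$ errs, which have probability at most $\nu/M$. We obtain $|\eta'-\eta|\le\nu/M+O(\delta)$ and
$$\eta'\le\eta-\frac\nu{4M}(\eta-\zeta)+\frac\nu M\zeta+O(\delta).$$
Since $M\delta=M^{-1/2}$, this gives (2) for large $M$. ∎

When $\zeta\le\theta/10$ we say that the class is *pulled to* $\beta$. A *unit* of time is $M$ steps. Under (2), a slow level moves by at most 2 per unit. If it is pulled to $\beta$ for $s$ units, its distance from $\beta$ goes from $\eta$ to at most $\theta+\eta e^{-s/4}$. For the rest of this section, assume that (2) holds for the classes being constructed.

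### B. Tests and rules

By Theorem 1.3 of [16], for fixed even $d\ge4$ and all large $N'$ one can construct in polynomial time a $d$-regular graph on $N'$ vertices whose nontrivial eigenvalues have modulus at most $3\sqrt d$.

Gate number $i$ *samples* a class of size $N'$ by reading the gates indexed by the neighbors of $i \bmod N'$ in this graph. The mean squared difference between the sample means and the level is at most $9/(4d)$. So at most a fraction $9/(d\theta^2)$ of samples is off by $\theta/2$ or more. Fix $d$ with $22\cdot9/(d\theta^2)\le\theta/10$.

An *inverter of $Y$ at $\xi$* is a fast class whose gates have target 1 exactly when their sample mean from $Y$ is at most $\xi$. If $y\ge\xi+\theta/2$ for $10M/\Lambda$ steps, the inverter's level is at most $1/4$. If $y\le\xi-\theta/2$ for that long, it is at least $3/4$.

A *test* $[y>\xi]$ consists of an inverter $Z$ of $Y$ at $\xi$ and an inverter $Z'$ of $Z$ at $1/2$. It is *on* if $y\ge\xi+\theta$, *off* if $y\le\xi-\theta$, and *undecided* otherwise. For fast $Y$, we require the inequality to have held for the last $20M/\Lambda$ steps. A *rule* is a Boolean function of at most 11 tests.

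**Proposition 6.** For every rule there is a slow class with the following property, valid after the first $20M/\Lambda$ steps. Whenever the rule equals $\beta$ for all resolutions of its undecided tests, the class is pulled to $\beta$.

*Proof.* A slow level moves by at most $40/\Lambda<\theta/2$ in $20M/\Lambda$ steps. So a test that is on has $Z$ at level at most $1/4$ and $Z'$ at level at least $3/4$. The reverse holds for a test that is off.

Let a gate read "true" as "my sample mean from $Z$ is at most $1/2$", and "false" as the same statement about $Z'$. Its target is the disjunction, over all subcubes on which the rule equals 1, of the conjunction of the corresponding readings. This function is nonincreasing in the inputs.

All but a fraction $\theta/10$ of the gates read every decided test correctly. For these gates, if $\beta=1$, the subcube fixed by the decided tests is satisfied. If $\beta=0$, every listed subcube contradicts a decided test. ∎

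We may now fix $g=2^{22d}$.

### C. Nodes

A *node* is a slow class with at most four other nodes as inputs and a partial Boolean function of them, its *command*. A node *shows* 1 if $[y>3/4]$ is true, and shows 0 if $[y>1/4]$ is false. Its rule is:

> If all inputs show values, and the command is defined there and enabled, use the command. Otherwise use the test $[y>\xi]$ of the node's own level.

Enabling and the threshold $\xi\in[2/5,3/5]$ may depend on further tests. By default the command is enabled and $\xi=1/2$.

A node is *excited* in a Boolean state if its command is defined and differs from its value. A *move* flips an excited node. We consider sets of states that are closed under moves and have exactly one excited node in each state.

Put $a=1/4+2\theta$. The levels *represent* such a state if every unexcited node is within $a$ of its value, and the excited node is farther than $a$ from its new value.

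**Proposition 7.** Once the levels represent a state, they continue to represent one, and it changes only by moves, however the further tests behave. Unexcited nodes are pulled to their values. Successive moves are at least 0.24 units apart. If the excited node stays enabled, it is pulled to its new value within $10^{-3}$ units and moves within 6 units.

*Proof.* Under any resolution of the tests, a node can show only a value within $1/4+\theta$ of its level. Hence it can show only its represented value. Both branches of an unexcited node's rule therefore give its own value, and it stays within $a$ of it.

When the excited node comes within $a$ of its new value, the levels represent the next state. The next excited node must travel at least $1-2a$, which takes over 0.24 units. Finally, within $10^{-3}$ units all unexcited nodes are within $1/4-\theta$ of their values. An enabled excited node is then pulled to its new value, and $\theta+e^{-5.9/4}<a$. ∎

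## V. THE STATIONARY STATE

### A. Execution of programs

A *program* has $m\ge10^4$ Boolean variables, initially zero. It cyclically executes instructions $w_i\leftarrow f_i(w)$, for $i=1,\dots,m$. Each $f_i$ depends on at most two variables and not on $w_i$. Each variable is read by at most three instructions. Let $z(j)$ be the fraction of variables equal to 0 after $j$ instructions.

**Proposition 8.** There are positive absolute constants $\Delta,C,b,\kappa_0,\tau_0,\epsilon_0$ with the following property. Given a program and $N\ge Cm$, one can construct, in time polynomial in $N$, a network with $N\le n\le CmN$ players and maximum degree at most $\Delta$, together with rationals $\rho_*$ and $\kappa\ge\kappa_0$.

For every $0<\epsilon\le\epsilon_0$, with probability at least $1-e^{-bN}$, the stationary process on this network satisfies
$$\big|\rho(k\tau_0/\epsilon)-\rho_*-\kappa z(j_k)\big|\le\kappa/10\qquad\text{for all integers }0\le k\le e^{bN}.\tag{3}$$
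Here the $j_k$ are random integers with $j_0\ge e^{bN}$, $j_{k+1}-j_k\in\{0,1\}$ and $j_{k+C}>j_k$.

A stationary process eventually suffers every possible failure. We therefore let rare fluctuations restart the program. The construction ensures that restarts are far more frequent than failures, and that a fluctuation causes either a complete restart or none.

*Proof.* **Step 1: the network.** Round $N$ up to a multiple of $M^4$. All classes have size $N$, except in the control line. Each rule has its own copies of the tests it uses.

*Control line.* The *source* is a fast class of size $N/M^4$ with no clauses, and hence with target 0. It feeds a chain of $4\log_2M$ inverters at $1/2$, each twice as large as its predecessor. Let $U$ be the test $[y>1/2]$ of the last one. The number of inversions is even. Under (2), $U$ therefore follows a source level held near 0 or 1, with a delay of $O(\log M/\Lambda)<0.01$ units.

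*Trigger.* There are two nodes, $p$ and $r$, with commands $1-r$ and $p$ respectively. The command that sets $p$ to 1 is enabled only when $U$ is true. The threshold $\xi$ of $r$ is $3/5$ when $U$ is true and $2/5$ otherwise. Their moves are
$$(p,r):\quad00\to10\to11\to01\to00.$$
Checking the four sides shows that the trigger represents a state exactly when $(y_p,y_r)$ lies outside the open square $(a,1-a)^2$.

*Reset line.* Let $R_0=[y_r>3/4]$. For $1\le i\le4m+1$, take a slow class with rule $R_{i-1}$, and let $R_i$ be its test $[y>10^{-3}]$.

*Computer.* There are nodes $w_i,h_i$ for $1\le i\le m$. Write $h_0=1-h_m$. Their commands are
$$w_i:\ f_i(w)\ \text{ if }h_{i-1}\ne h_i,\qquad\qquad h_i:\ h_{i-1}\ \text{ if }w_i=f_i(w).$$
Starting from zero, exactly one index $i$ has $h_{i-1}\ne h_i$ at any time. First $w_i$ moves if necessary, and then $h_i$ moves and passes control to the next instruction. Thus exactly one node is excited, and the moves execute the program.

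Assign the tests $R_{2m+1},\dots,R_{4m}$ to these $2m$ nodes, one each. A node's rule is overridden to 0 when its assigned test is true. The commands of $w_1$ and $h_1$ are enabled only when $R_{4m+1}$ is false.

There are at most $140mN$ gates, each with boundedly many inputs and readers. Gates of the classes $w_i$ have $B=14000(g+4)$ followers, and other gates have none. Set
$$\rho_*=\frac{\text{number of leaves}}n,\qquad\kappa=\frac{BmN}n,\qquad\tau_0=M^{-5}.$$
The bounds on size, degree and $\kappa$ follow.

Call a step *good* if (2) holds for all classes except possibly the source and its chain of inverters. Call it *perfect* if (2) holds for every class. By Proposition 5, these properties fail with probabilities $O(me^{-b_1N})$ and $O((m+\log M)e^{-b_1N/M^4})$ respectively.

Below, "with high probability" means with failure probability exponentially small in $N$, uniformly in $\epsilon$ and the program.

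**Step 2: the trigger recovers.** We claim that, from any configuration, with probability at least $e^{-b_1N/4}$ the trigger represents a state and completes a full cycle within 66 units.

First wait one unit. With high probability $U$ is now off and all but a fraction $O(\delta)$ of the source gates are ready. If $y_r\ge1/2$, wait four more units, after which the same holds. While the trigger is inside the square, neither node shows a value. In this case $r$ is thus pulled to 1, and the trigger leaves the square within those four units.

Now impose the following event on the next 60 units, for each source gate $v$. No eraser of $v$ and no member of $A_v\cup\{\ell_v,o_v\}$ errs, with one exception. If $v$ starts ready with value 0, then $\ell_v$ errs once in the first quarter of the first step. All her neighbors then revise before she does, and before the middle of that step.

For one gate this has probability at least $M^{-O(1)}e^{-O(\Lambda)}=e^{-O(\Lambda)}$, uniformly in $\epsilon$. Different gates use different clocks. Since $b_1=\Theta(M^{-3})$, for large $M$ the joint probability is at least
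$$\exp[-O(\Lambda M^{-4})N]\ge e^{-b_1N/8}.\tag{4}$$
By (I), every initially ready source gate has value 1 from the end of the first step onwards.

Conditioning on this event preserves independence between the clocks of different gates. From the middle of the first step, its only effect is to suppress mistakes, as in Remark 2. In the first step it does not affect gates whose vicinities miss the source. Hence, with high conditional probability, (2) holds throughout for every class except the source and, in the first step, its first two inverters.

It follows that $U$ is on after $0.02$ units. If we did not wait the four extra units, then $y_r<0.55$ at that time. So $r$ is pulled to 0 while the trigger is inside the square, and it leaves within four units. In both cases Proposition 7 gives at least eight further moves. This proves the claim.

**Step 3: the last restart is long past.** Run the stationary process for all positive and negative times. Let $H=\lceil e^{b_1N/2}\rceil$. With high probability all steps from $-2H$ to $H$ are good. Apply Step 2 to successive blocks between $-2H$ and $-H$. With high probability one of them succeeds. By Proposition 7, the trigger then represents a state from that block until step $H$, whatever the control line does.

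Let $H_1=\lceil e^{b_1N/(2M^4)}\rceil$. With high probability all steps from $-M$ to $H_1$ are perfect, so $U$ is off from step 0 to $H_1$. During this period, a trigger that arrives at $00$ from $01$ stays there, since $p$ is disabled and is pulled to 0. The trigger therefore spends at most 12 units in the states $11$ and $01$. These are the only states that allow $y_r\ge1-a$.

Averaging over these $H_1$ steps and using stationarity shows that $\Pr(y_r\ge1-a)$ is exponentially small in $N$. By a union bound, for some exponentially large $H_2\le H$, with high probability
$$y_r<1-a\quad\text{at all steps from }-H_2\text{ to }H_2.$$
Thus there is a last move $10\to11$ before step $H_2$, and it occurs before step $-H_2$.

**Step 4: that restart is complete.** Here time is measured in units, and all statements hold up to step $H_2$.

After the last move $10\to11$, the node $r$ is pulled to 1 for at least 0.24 units. So $R_0$ turns on within $10^{-3}$, and $y_r>0.76$ at the move to $01$. Within a further $10^{-3}$, the node is pulled to 0. It then crosses the undecided window of $R_0$ in less than $10^{-3}$. Hence $R_0$ is on throughout an interval $[s,t_0]$ of length at least $1/5$, and off from $t_0+10^{-3}$ onwards.

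We show by induction that $R_i$ is on throughout $[s+0.005i,\,t_i]$ and off from $t_i+10^{-3}$ onwards, where
$$t_{i-1}+0.02\le t_i\le t_{i-1}+30.\tag{5}$$
While $R_{i-1}$ is on, class $i$ is pulled to 1. Its level exceeds $10^{-3}+\theta$ after 0.005 units, and exceeds $0.048$ at $t_{i-1}$. The speed bound keeps $R_i$ on for another 0.02 units. From $t_{i-1}+10^{-3}$ the class is pulled to 0. It reaches the undecided window by $t_{i-1}+30$ and crosses it in less than $10^{-3}$. This completes the induction.

In particular, $R_{2m+1},\dots,R_{4m+1}$ are simultaneously on for at least $0.02m\ge200$ units. This brings all computer levels below $0.01$, whatever they were before. They remain pulled to 0 as long as $R_{4m+1}$ is on, because the only excited node of the zero state is then disabled.

By (5), all overrides are off at $t_{4m+1}$. The computer represents the zero state at that time, and is enabled from $10^{-3}$ units later. By Proposition 7 it executes the program, taking at most 12 units per instruction.

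**Step 5: the density.** Let $j_k$ count the moves of the nodes $h_i$ between this restart and step $k$. The restart takes $O(m)$ units and $H_2$ is exponentially large. So $j_k$ has the stated properties for small $b$ and large $C$.

At any step, fewer than 100 nodes have been excited during the last 20 units. All other computer levels are within $0.01$ of their represented values. The average of $1-y_{w_i}$ is therefore within $0.03$ of $z(j_k)$.

Apply the coloring argument of Proposition 5 to the variables $D_v$. For small $b$, with high probability their average over the gates is at most 1 at every step $0\le k\le e^{bN}$. Proposition 3 then gives
$$\Big|\rho(k\tau)-\rho_*-\frac\kappa m\sum_i(1-y_{w_i})\Big|\le\frac{140mN(g+4)}n=\frac\kappa{100}.$$
This proves (3). Decreasing $b$ and increasing $C$ gives the stated probability. ∎

### B. Oscillations

**Proposition 9.** There are arbitrarily large networks of maximum degree at most $\Delta$, each with numbers $\rho_-,\rho_+$ satisfying $\rho_+-\rho_-\ge0.8\kappa_0$, such that the following holds for every $0<\epsilon\le\epsilon_0$. With probability at least $1-e^{-b'n}$, the stationary density takes both a value at most $\rho_-$ and a value at least $\rho_+$ in every interval of length $C'/\epsilon$ within $[0,e^{b'n}/\epsilon]$. The positive constants $b'$ and $C'$ are absolute.

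*Proof.* Take $m=10^4$, with $w_1\leftarrow1-w_m$ and $w_i\leftarrow w_{i-1}$ for $i>1$. Then $z$ alternates between 0 and 1 at successive multiples of $m$. Apply Proposition 8 with $\rho_-=\rho_*+0.1\kappa$ and $\rho_+=\rho_*+0.9\kappa$. ∎

**Remark 3.** The duration of a swing is bounded independently of $n$, so these are not rare jumps between two phases. On the same networks without mistakes, no player switches more than twice.

### C. Hardness of equilibrium selection

**Proposition 10.** On networks of maximum degree at most $\Delta$, approximating $\rho_s(\epsilon)$ within $\kappa_0/4$ is PSPACE-hard for every $0<\epsilon\le\epsilon_0$. The same holds for $\rho_s(0^+)$.

*Proof.* Take a polynomial-space machine deciding a PSPACE-complete language, together with an input. Make halting configurations fixed, and encode the initial configuration as zero. One transition is computed by a polynomial-size circuit with fan-in and fan-out at most two.

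Let the program evaluate this circuit in topological order and copy its outputs back to its inputs. Let it also compute a bit that equals 1 exactly in accepting configurations. Copy that bit along a chain that makes up at least nine tenths of the variables, padding so that $m\ge10^4$.

For all $j\ge m2^{m+1}$, we have $z(j)\le0.1$ if the machine accepts and $z(j)\ge0.9$ otherwise. Choose $N$ to be a large constant multiple of $m$, so that $e^{bN}\ge m2^{m+1}$ and $e^{-bN}<\kappa_0/40$. Taking expectations in (3) at $k=0$ gives
$$\rho_s(\epsilon)\le\rho_*+0.225\kappa\qquad\text{or}\qquad\rho_s(\epsilon)\ge\rho_*+0.775\kappa$$
in the two cases. The network does not depend on $\epsilon$, so both bounds pass to the limit. ∎

**Remark 4.** The average payoff in a Nash equilibrium is $1-c\rho$. For fixed $c$, the expected welfare of the equilibria selected by vanishing mistakes is therefore PSPACE-hard to approximate within $c\kappa_0/4$. By contrast, the maximum number of contributors, which the errors of [5] select, can be computed with an NP oracle.

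## VI. COMPARISON WITH MEAN FIELD THEORY

One might try to improve eq. (1) by giving every player her own variable:
$$\dot\rho_i=\epsilon-\rho_i+(1-2\epsilon)\prod_{j\sim i}(1-\rho_j).$$
For $0<\epsilon<1/2$, this system has a Lyapunov function of Cohen–Grossberg type [17] on $\epsilon<\rho_i<1$. With $u_i=-\ln(1-\rho_i)$, it is
$$V=\sum_{\{i,j\}:\,i\sim j}u_iu_j+\sum_i\int_{\ln2}^{u_i}\ln\frac{1-e^{-u}-\epsilon}{1-2\epsilon}\,du.$$
The derivative $\partial V/\partial u_i$ has the sign opposite to $\dot\rho_i$, so there are no cycles. Thus even an MF theory that knows every link misses the oscillations of Proposition 9. It neglects correlations such as those that arise when one mistake displaces several cooperators together.

## VII. CONCLUSION

The uniformly fast relaxation suggested by [3] holds on all networks for $1/3<\epsilon\le1/2$. For sufficiently rare mistakes, the network alone can make the stationary state oscillate or carry out an arbitrary polynomial-space computation. In particular, the refinement obtained from vanishing uniform mistakes is intractable in the worst case.

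Our networks are highly structured, so the results do not contradict the predictions of [3] for uncorrelated random networks. We have treated only asynchronous updating, and our constants are extreme. The range $\epsilon_0<\epsilon\le1/3$ remains open, as does the case of networks without short cycles.
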